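# The Limiting Error Probability of Sparsity Pattern Recovery from Quantized Noisy Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exact recovery of the support of a $K$-sparse signal of dimension $N$ from $M$ Gaussian projections that are corrupted by noise, quantized to $L$ levels, and transmitted over a Gaussian channel. The nonzero amplitudes are random and unknown to the decoder. For Gaussian amplitudes and a broad class of other densities, we determine the error probability of the maximum likelihood (ML) decoder up to $o(1)$. The result covers every fixed quantizer and channel noise level, linear and sublinear sparsity with $\log N=o(K)$, and measurement signal-to-noise ratios (SNR) from constant to infinite. In particular, recovery is reliable if and only if
$$M\gg K^2\sqrt{\log N}+\mathrm{SNR}^{-1/2}K^3\log N .$$
A decoder using $O(MN)$ operations comes arbitrarily close to the ML error probability.

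## I. INTRODUCTION

To recover a support exactly, a decoder must distinguish the weakest nonzero entry from all the zero entries. With quantized measurements, two disturbances mask this entry. One is the measurement noise. The other is the decoder's remaining uncertainty about the other $K-1$ amplitudes, which persists even without noise. This paper computes their combined effect.

### A. Related work

Wimalajeewa and Varshney [1] studied this problem for $\mathcal N(\boldsymbol\mu,\sigma_s^2\mathbf I)$ amplitudes. Their main theorem is a sufficient condition for ML recovery with negligible channel noise, from which they deduce that order $N$ measurements suffice at linear sparsity. Their derivation treats the measurements as independent given the support and the matrix. This is exact if $\sigma_s=0$, or if the amplitudes are redrawn for every measurement. For a single vector of iid amplitudes with $\sigma_s>0$, our result shows that the order $N$ conclusion fails.

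Scarlett and Cevher [2] gave general bounds for random amplitudes. For exact recovery from one-bit measurements, they found a sharp threshold for bounded $K$ at low SNR, and an $\Omega(N\sqrt{\log N})$ converse at linear sparsity and high SNR. Binary signals, which have no amplitude uncertainty, are treated in [3], [4].

For unknown amplitudes, the best earlier guarantees known to us come from correlation thresholding [5] and from near-optimal estimation [6]–[8]. The smallest entry of a normalized Gaussian amplitude vector has order $K^{-3/2}$. For noiseless one-bit measurements, these two approaches therefore use $O(K^3\log N)$ and $\tilde O(K^{5/2})$ measurements. The converse of [2] reveals the amplitudes to the decoder, and for the weakest entry it gives order $K^{3/2}\log N$. We show that the correct order is $K^2\sqrt{\log N}$ and find the constant.

Equation (4) below is the large-sample form of the replica equation for generalized linear models. For noiseless signs it gives the perceptron learning curve of Opper and Haussler [9]. Barbier et al. [10] proved the replica formula when $M$ is proportional to the number of unknowns. Here $M/K$ grows polynomially and events of probability about $1/N$ matter, so we give direct proofs.

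### B. Contribution and summary of the main results

1. Theorem 1 gives the limiting ML error probability for the exact likelihood. Corollary 1 replaces the sufficient condition of [1] by a necessary and sufficient one, with sharp constants and with channel noise allowed.
2. Theorem 2 approaches this performance in $O(MN)$ operations. For the present model, this answers the question in [1] of whether a tractable decoder can match the ML decoder.
3. Theorem 3 is the matching converse for arbitrary decoders.

### C. Organization and notation

Section II contains the model and the main theorem. Sections III and IV give the sufficient and the necessary conditions, Section V evaluates the constants, and Section VI concludes. Longer proofs are in the appendices.

We write $\varphi$ and $Q$ for the standard Gaussian density and tail. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

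## II. OBSERVATION MODEL AND PROBLEM FORMULATION

### A. Observation model

The support $\mathcal U$ of $x\in\mathbb R^N$ is uniform among the sets of size $K$. The variables $\sqrt K x_j$, $j\in\mathcal U$, are iid with a density $f$ of unit second moment. For $i=1,\dots,M$,
$$y_i=a_i^Tx+\sigma v_i,\qquad z_i=q(y_i),\qquad r_i=z_i+\sigma_w w_i. \tag{1}$$
The entries of the rows $a_i$, and all $v_i,w_i$, are independent standard Gaussians. The quantizer is $q(y)=l$ for $\tau_l\le y<\tau_{l+1}$, where $-\infty=\tau_0<\dots<\tau_L=\infty$. We do not require $M<N$. We assume throughout:

- **(A1)** $\log N=o(K)$ and $\limsup K/N<1$.
- **(A2)** $f$ is fixed, has bounded variation, and is continuous and positive at $0$.
- **(A3)** $L\ge2$, the thresholds, and $\sigma_w\ge0$ are fixed, while $\sigma=\sigma_N\ge0$ converges to some $\sigma_\infty\in[0,\infty)$.

After rescaling, this includes the model of [1] with a common mean $\mu$ and $\sigma_s>0$. There $\sigma^{-2}$ is the measurement SNR and $f(0)=\sqrt{1+\mu^2/\sigma_s^2}\,\varphi(\mu/\sigma_s)$.

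Let $W_l$ be the density of $r_i$ given $z_i=l$ with respect to a measure $\nu$. This is Lebesgue measure if $\sigma_w>0$ and counting measure if $\sigma_w=0$.

### B. Error metric and the ML decoder

The ML decoder maximizes $p(r\mid a_1,\dots,a_M,\mathcal U)$, with the amplitudes integrated out. Since $\mathcal U$ is uniform, its error probability $P_{err}=\Pr(\hat{\mathcal U}\ne\mathcal U)$ is the smallest possible.

The quantizer and the channel enter the result through one constant $\kappa\in(0,\infty)$. Let $\theta,Z,w$ be independent standard Gaussians. If $\sigma_\infty>0$, set
$$\kappa=\sigma_\infty^{-1}\,\mathbb E\big(\mathbb E[Z\mid\theta,\ q(\theta+\sigma_\infty Z)+\sigma_ww]\big)^2. \tag{2}$$
If $\sigma_\infty=0$, set
$$\kappa=\sum_{l=1}^{L-1}\varphi(\tau_l)\int_{\mathbb R} \mathcal I(s)\,ds,\qquad \mathcal I(s)=\mathbb E\big(\mathbb E[Z\mid \mathbf 1\{s+Z\ge0\}+\sigma_ww]\big)^2. \tag{3}$$
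Let $\delta$ be the unique positive solution of
$$\kappa M\delta^2=K\sqrt{\sigma^2+\delta^2}. \tag{4}$$

**Theorem 1.** *Under (A1)–(A3), for every sequence $M=M_N$,*
$$P_{err}=1-\exp\big(-2f(0)K\delta\sqrt{2\log N}\big)+o(1). \tag{5}$$

Solving (4) for $M$ gives the following.

**Corollary 1.** *Fix $p\in(0,1)$ and let $\ell=-\log(1-p)$. The smallest $M$ for which $P_{err}\le p$ is $(1+o(1))\sqrt{M_0^2+M_1^2}$, where*
$$M_0=\frac{2\sqrt2 f(0)}{\kappa\ell}K^2\sqrt{\log N},\qquad M_1=\frac{8f(0)^2}{\kappa\ell^2}\,\sigma K^3\log N.$$
*Moreover, $P_{err}\to0$ if and only if $M/(K^2\sqrt{\log N}+\sigma K^3\log N)\to\infty$.*

Both $P_{err}$ and $\delta$ are nonincreasing in $M$. By passing to subsequences and comparing with smaller or larger $M$, it suffices to prove Theorem 1 when
$$K\delta\sqrt{\log N}\ \text{ has a limit in }(0,\infty). \tag{6}$$
All proofs below assume (6). Put $\beta=\delta/\sqrt K$, which will be the effective noise level per coordinate. Then
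$$\beta^2=\frac{\sqrt{\sigma^2+\delta^2}}{\kappa M},\qquad \beta\sqrt{\log N}\asymp K^{-3/2},\qquad M\delta\ge K/\kappa. \tag{7}$$
For fixed $t>0$, independence of the amplitudes gives
$$\Pr\Big(\min_{j\in\mathcal U}|x_j|>t\beta\sqrt{2\log N}\Big)=\exp\big(-2tf(0)K\delta\sqrt{2\log N}\big)+o(1). \tag{8}$$
We show that the event in (8), at $t=1$, asymptotically decides whether recovery succeeds.

## III. SUFFICIENT CONDITIONS FOR SUPPORT RECOVERY

Let $\Lambda=\sqrt{K/\log N}$. Call a $K$-sparse vector *regular* if $|\|x\|-1|\le\eta_N$ and
$$\#\{j\in\mathcal U:|x_j|\le t\}\le\Lambda(1+K^{3/2}t)\quad\text{for all }t>0.$$
If $\eta_N\to0$ slowly enough, the signal is regular whp. The norm condition is the law of large numbers. At $t=2^kK^{-3/2}$ the count has mean and variance $O(2^k)$, so it exceeds $\Lambda2^{k-1}$ with probability $O(2^{-k}\Lambda^{-2})$. Summing over $k\ge0$ gives the counting condition. The same argument applies when one amplitude is fixed at a value $O(K^{-3/2})$.

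Lemma 1 and Proposition 1 hold along every deterministic sequence of regular signals, and hence uniformly over such signals.

### A. Coarse estimation

For a unit vector $e$, define $g=e^Tx$ and define $h\perp e$ by $x/g=e+h$.

**Lemma 1.** *For each $\eta>0$ there are $D\ge4$ and a randomized procedure, using at most $\eta M$ rows and $O(MN)$ operations, that returns a set $\mathcal S$, a unit vector $e$ supported on $\mathcal S$, and numbers $\hat\tau_1,\dots,\hat\tau_{L-1}$ with the following properties. Whp,*
$$\{j:|x_j|>14D\beta\sqrt{\log N}\}\subseteq\mathcal S\subseteq\{j:|x_j|>2\beta\sqrt{\log N}\}. \tag{9}$$
*In probability,*
$$\frac{|\mathcal S|}K\to1,\quad g\to1,\quad \frac{\|h\|}\delta\to D,\quad\frac{\|h_{\mathcal S^c}\|}{\delta}\to0,\quad\frac{\hat\tau_l-\tau_l/g}{\sigma+\delta}\to0. \tag{10}$$

*Proof:* See Appendix A. ∎

### B. Testing the remaining coordinates

Splitting the rows into an estimation sample and a testing sample, as in [11], would lose a constant factor here. We reuse them instead, by combining cross-fitting [12] with a block version of the self-avoiding recursions of [13].

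**Proposition 1.** *For each $\eta>0$ there is a randomized procedure with $O(MN)$ operations that returns a set $\mathcal S$ and scores $G_j$, $j\notin\mathcal S$, such that:*

*(a) The inclusions (9) hold whp, for some constant $D$.*

*(b) If input column $j$ is standard Gaussian and independent of all the other inputs, then $\Pr(j\notin\mathcal S,\ |G_j|>t)\le2Q(t)$ for $t>0$.*

*(c) Uniformly over $j\in\mathcal U$,*
$$\Pr\big(j\notin\mathcal S,\ |G_j|<(1-\eta)|x_j|/\beta-\eta\sqrt{\log N}\big)\to0.$$

*Proof:* See Appendix B. ∎

**Theorem 2.** *Let $0<\eta\le1/4$. Let $\hat{\mathcal U}$ consist of $\mathcal S$ and the indices with $|G_j|>\sqrt{2\log N}$. Then*
$$\Pr\Big(\hat{\mathcal U}\ne\mathcal U,\ \min_{j\in\mathcal U}|x_j|>(1+4\eta)\beta\sqrt{2\log N}\Big)\to0.$$

*Proof:* Since $2NQ(\sqrt{2\log N})\to0$, properties (a) and (b) exclude false detections whp. By (a), only entries of magnitude at most $14D\beta\sqrt{\log N}$ can be missing from $\mathcal S$. By (7) and boundedness of $f$, the expected number of such nonzero entries is $O(1)$. Property (c) shows that each one exceeding $(1+4\eta)\beta\sqrt{2\log N}$ is selected whp. ∎

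## IV. NECESSARY CONDITIONS FOR SUPPORT RECOVERY

We may assume $\sigma>0$. Indeed, for fixed $N$ the joint law of the signal, the matrix and $r$ is continuous in total variation at $\sigma=0$. A zero value can therefore be replaced by a sufficiently small positive one. Passing to a subsequence, we also assume that $\varrho=\sigma/\delta$ has a limit in $[0,\infty]$.

### A. A model with side information

List the support in random order as $j_1,\dots,j_K$. Condition on $x_{j_1}=\varepsilon$, where
$$\frac{\varepsilon^2}{2\beta^2}=(c_0+o(1))\log N,\qquad 0<c_0<1. \tag{11}$$
Let $\alpha\in\mathbb R^M$ be column $j_1$. Reveal $\varepsilon$ and $j_2,\dots,j_K$ to the decoder. If $\varrho\to\infty$, also reveal the vector $x^\circ$ of the other $K-1$ amplitudes.

If $\varrho$ is bounded, some uncertainty about $x^\circ$ must be kept. Fix $\Theta>1$, put $n=K-2$, and replace $x^\circ$ by $x^\circ+\delta\tilde h$, with independent $\tilde h\sim\mathcal N(0,(\Theta/n)I_{K-1})$. Bounded variation gives $\|f(\cdot+t)-f\|_1\le C|t|$. The replacement thus changes the law of the signal by $O(K\delta)=o(1)$ in total variation.

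Now reveal $x^\circ$ and the component of $\tilde h$ along $x^\circ$. In this section and in Appendix C, $h\sim\mathcal N(0,(\Theta/n)I_n)$ denotes the orthogonal component. Also reveal $\sqrt\lambda h+Z'$, where $Z'$ is standard Gaussian and $\lambda\in[0,\sqrt K]$ is chosen in Appendix C. Conditionally on the indices, on $x^\circ$ and on the parallel component,
$$y_i=\theta_i+\delta(\tilde a_i^Th+\varrho v_i). \tag{12}$$
Here $\tilde a_i\sim\mathcal N(0,I_n)$ and $\theta_i\sim\mathcal N(0,s_\theta^2)$ are independent, and $\theta_i$ is $\varepsilon\alpha_i$ plus a known quantity. When $\varrho\to\infty$, (12) holds with $h=0$. In both cases $s_\theta$ is known and tends to one in probability. We condition on an event of probability $1-o(1)$ on which $s_\theta=1+o(1)$.

Let $\mathcal G$ consist of everything revealed, together with columns $j_2,\dots,j_K$.

**Lemma 2.** *For each $\eta>0$, the parameters $\Theta$ and $\lambda$ can be chosen so that*
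$$\sum_{i=1}^M\mathbb E\big(\partial_{\theta_i}\log p(r\mid\alpha,\mathcal G)\big)^2\le\frac{1+\eta+o(1)}{\beta^2}.$$

*Proof:* See Appendix C. ∎

### B. The converse

**Theorem 3.** *For every $\eta\in(0,1)$ and every sequence of decoders,*
$$\Pr\Big(\hat{\mathcal U}=\mathcal U,\ \min_{j\in\mathcal U}|x_j|\le(1-\eta)\beta\sqrt{2\log N}\Big)\to0.$$

*Proof:* We have $K\Pr(|x_{j_1}|\le t\beta\sqrt{\log N})\le Ct$ for every $t>0$. By a union bound, it suffices to show that the conditional success probability tends to zero along every sequence satisfying (11).

Fix an arbitrarily small $\eta'>0$ and define
$$\imath=\log\frac{p(r\mid\alpha,\mathcal G)}{p(r\mid\mathcal G)}.$$
This is the log-likelihood ratio of the true law to a reference law in which column $j_1$ is replaced by an independent copy after $r$ is generated.

The Gaussian logarithmic Sobolev inequality [14] states that a smooth density $\mathcal L$ relative to standard Gaussian measure satisfies $\int\mathcal L\log\mathcal L\le\frac12\int\|\nabla\mathcal L\|^2/\mathcal L$. Apply it to the conditional law of $\alpha$ given $(r,\mathcal G)$. Since $\partial_{\alpha_i}=\varepsilon\partial_{\theta_i}$, Lemma 2 gives
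$$\mathbb E\,\imath\le(c_0+\eta'+o(1))\log N. \tag{13}$$

The decoder of Section III supplies a matching lower bound in probability. Let $t=(1-\eta')|\varepsilon|/\beta-\eta'\sqrt{\log N}$, and apply Proposition 1 with $\eta'$. By (a) and (c), the event $\{j_1\notin\mathcal S,\ |G_{j_1}|\ge t\}$ holds whp. By (b), its reference probability is at most $e^{-t^2/2}$. A change of measure gives
$$\Pr(\imath\le t^2/2-\eta'\log N)\le o(1)+N^{-\eta'}.$$
Thus $\imath\ge I_1:=(c_0-C\eta')\log N$ whp.

The negative part of a log-likelihood ratio has mean at most one, so $\mathbb E(I_1-\imath)_+=o(\log N)$. With (13), this gives $\mathbb E(\imath-I_1)_+\le(C\eta'+o(1))\log N$. By Markov's inequality,
$$\Pr\Big(\imath>\frac{1+c_0}2\log N\Big)\le\frac{C\eta'}{1-c_0}+o(1).$$

Under the reference law, $j_1$ is uniform over $N-K+1$ indices given everything the decoder sees. A second change of measure, as in [15], yields
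$$\Pr(\hat{\mathcal U}=\mathcal U\mid x_{j_1}=\varepsilon)\le\frac{C\eta'}{1-c_0}+\frac{N^{(1+c_0)/2}}{N-K+1}+o(1).$$
Here $C$ is absolute. Let $N\to\infty$ and then $\eta'\to0$. ∎

*Proof of Theorem 1:* Combine Theorems 2 and 3 with (8) and the optimality of the ML decoder, and let $\eta\to0$. ∎

## V. NUMERICAL VALUES OF THE CONSTANTS

If $\sigma_w=0$, then $\mathcal I(s)=\varphi(s)^2/(Q(s)Q(-s))$, whose integral is approximately $1.806$. For noiseless signs, $\kappa\approx0.721$, and error probability $p$ requires asymptotically about
$$\frac{3.92\,f(0)}{-\log(1-p)}\,K^2\sqrt{\log N}$$
measurements. Measurement noise begins to matter when $\sigma$ has order $1/(K\sqrt{\log N})$.

Formula (3) also addresses the threshold design question of [1] as the SNR tends to infinity. The required $M$ is inversely proportional to $\sum_l\varphi(\tau_l)$. A fixed $L$-level quantizer therefore saves at most a factor $L-1$ over signs, and distinct thresholds close to zero approach this factor.

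## VI. CONCLUSIONS

We have found the limiting optimal error probability for exact support recovery from quantized Gaussian projections with unknown continuous amplitudes, and shown that a decoder with linear running time approaches it. The analysis does not cover $K=O(\log N)$, amplitude laws that depend on position, or densities that vanish at the origin.

## APPENDIX A

*Proof of Lemma 1:* The procedure works in rounds on fresh rows. As in margin-based learning [16], it gives weight only to rows close to a threshold. If an operation is undefined, it returns a default output.

The densities $W_k$ are linearly independent. Hence there are bounded functions $b_l$ with $\mathbb E[b_l(r_i)\mid z_i]=\mathbf 1\{z_i\ge l\}$.

Call $u\in\mathbb R^N$ a *$\rho$-sketch* if $u=x/g'+\rho\beta Z+\zeta$, where $g'\in[1/2,2]$ and
$$\|\zeta\|\le\rho\beta\sqrt{\log N},\qquad\|Z\|_\infty\le2\sqrt{\log N},\qquad\|Z_{\mathcal U}\|^2\le2K.$$
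In every round $Z$ will be standard Gaussian, so its two conditions fail with probability $O(1/K)$. For $D\le\rho\le\delta^{-50/81}$, Steps 1–3 turn a $\rho$-sketch into a $\rho^{9/10}$-sketch. Their constants do not depend on $\rho$ or $D$.

*Step 1: thresholding.* Let $\mathcal S=\{j:|u_j|>4\rho\beta\sqrt{\log N}\}$. Then (9) holds with $\rho$ in place of $D$. By regularity and (7), $|\mathcal U\setminus\mathcal S|\le C\Lambda\rho$. On this set, both $x$ and $\rho\beta Z$ have squared norm at most $C\Lambda\rho^3\beta^2\log N=o(\rho^3\delta^2)$. Thus, in Euclidean norm,
$$u_{\mathcal S}=x/g'+\rho\beta Z_{\mathcal U}+o(\rho^{3/2}\delta). \tag{14}$$
Since $\rho^{3/2}\delta\to0$, the vector $e=u_{\mathcal S}/\|u_{\mathcal S}\|$ has $g=1+o(1)$ and $\|h\|\le5\rho^{3/2}\delta$.

On a fresh row, $y/g=\theta+\xi$, where $\theta=a^Te$ and $\xi$ is an independent centered Gaussian. Its standard deviation is at most $\bar\omega=2\sigma+5\rho^{3/2}\delta$. Each of the next two steps uses $n=\lceil M\rho^{-1/4}\rceil$ rows. By (7),
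$$n\bar\omega\ge K/\kappa,\qquad\bar\omega/n\le C\rho^{7/4}\beta^2. \tag{15}$$

*Step 2: locating the thresholds.* Take a fixed interval containing all $\tau_l$ in its interior, and divide it into bins of length $\Delta=\bar\omega K^{-1/5}$. Let $\hat\tau_l$ be the left endpoint of the first bin in which the average of $b_l(r_i)$, over the rows with $\theta_i$ in that bin, is at least $1/2$.

The mean $\mathbb E[b_l(r)\mid\theta]$ is at most $1/2-cK^{-1/5}$ for $\theta\le\tau_l/g-\Delta$. It is at least $1/2+cK^{-1/5}$ for $\theta\ge\tau_l/g+\Delta$. There are $O(K^2)$ bins, each with expected occupancy at least $cK^{4/5}$. The Chernoff and Hoeffding bounds therefore give $|\hat\tau_l-\tau_l/g|\le2\Delta$, except with probability $O(K^2e^{-cK^{2/5}})$.

*Step 3: a new sketch.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Put $\psi_i=b_1(r_i)\chi((\theta_i-\hat\tau_1)/\bar\omega)$, and let $\psi_i'$ be its derivative in $\theta_i$ at fixed $r_i$. Define
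$$\hat c=\frac1n\sum_i(\theta_i\psi_i-\psi_i'),\qquad u^+=e+\frac1{n\hat c}\sum_i\psi_i(a_i-\theta_ie).$$
Let $m\perp e$ be a unit vector with $h=\|h\|m$. Gaussian integration by parts gives $\mathbb E\hat c=\bar c$ and $\mathbb E[\psi_ia_i^Tm]=\bar c\|h\|$, where
$$\bar c=\mathbb E\Big[\varphi(\tau_1/g-\xi)\,\chi\Big(\frac{\tau_1/g-\xi-\hat\tau_1}{\bar\omega}\Big)\Big]\ge c.$$
The lower bound comes from the event $|\xi|\le\bar\omega$.

The components of the rows orthogonal to $e$ and $m$ are independent of all $\theta_i$, $a_i^Tm$ and $r_i$. Consequently,
$$u^+-\frac xg=\frac m{n\hat c}\sum_i\big[\psi_ia_i^Tm-\|h\|(\theta_i\psi_i-\psi_i')\big]+\hat s\,(I-ee^T-mm^T)Z'. \tag{16}$$
Here $\hat s=(\sum_i\psi_i^2)^{1/2}/(n|\hat c|)$ is observable, and $Z'$ is an independent standard Gaussian vector.

The weights vanish unless $\theta_i$ lies in an interval of length $6\bar\omega$. Hence $\operatorname{Var}\hat c\le C/(n\bar\omega)$, and each bracket in (16) has mean zero and variance at most $C\bar\omega$. By (15) and Chebyshev's inequality, $\hat c\ge\bar c/2$ and $\hat s^2\le C\rho^{7/4}\beta^2$, except with probability $O(1/K)$.

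For large $D$, this bound on $\hat s^2$ is at most $\rho^{9/5}\beta^2$. Add independent $\mathcal N(0,(\rho^{9/5}\beta^2-\hat s^2)I)$ noise to $u^+$. Together with $\hat sZ'$, this noise forms $\rho^{9/10}\beta Z$ with $Z$ standard Gaussian. The remainder $\zeta$ is the first term of (16) minus $\hat s(ee^T+mm^T)Z'$. By Chebyshev's inequality, the result is a $\rho^{9/10}$-sketch, except with probability $O(1/\log N)$.

*Step 4: initialization and iteration.* Let $\rho_k=D^{(10/9)^k}$, and let $k_0$ be the first index with $\rho_{k_0}\ge\delta^{-5/9}$. Then $\rho_{k_0}\le\delta^{-50/81}$ and $k_0=O(\log\log K)$.

From $n=\lceil MD^{-1/4}\rceil$ rows form $(nc_1)^{-1}\sum_ib_1(r_i)a_i$, where $c_1$ is the $\mathcal N(0,1+\sigma^2)$ density at $\tau_1$. By integration by parts, its mean is $(1+o(1))x$. Its component along $x$ has variance $O(1/n)$. Given the $r_i$, its orthogonal component is isotropic Gaussian with an observable variance $O(1/n)$. Since $n^{-1/2}=O(\beta\delta^{-1/2})=o(\rho_{k_0}\beta)$, adding noise as in Step 3 gives a $\rho_{k_0}$-sketch whp.

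Iterate down to $\rho_0=D$, and then apply Steps 1 and 2 once more. The total failure probability is $o(1)+O(k_0/\log N)=o(1)$. At most $3M\sum_{k\ge0}\rho_k^{-1/4}+o(M)$ rows are used, which is below $\eta M$ for large $D$. Each row costs $O(N)$ operations.

In the last use of (14), we have $g'\to1$, $\|Z_{\mathcal U}\|^2/K\to1$ and $x^TZ=O_P(1)$. Hence $\|h\|/\delta\to D$. Steps 1 and 2 give the other assertions. ∎

## APPENDIX B

*Proof of Proposition 1:* We may take $\eta$ small. Apply Lemma 1, which gives (a). For the proof of (c), condition on a sequence of outputs satisfying (9) and (10).

*Step 1: weights.* Define a measure $\mathfrak m$ as follows, with $Z$ standard Gaussian.

- If $\sigma_\infty>0$, give $s$ the measure $\sigma_\infty^{-1}\varphi(s)ds$, and generate $r$ from the level $q(s+\sigma_\infty Z)$.
- If $\sigma_\infty=0$, give $(l,s)$ the measure $\varphi(\tau_l)ds$, and generate $r$ from the level $l-1+\mathbf 1\{s+Z\ge0\}$.

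In both cases, the conditional mean of $Z$ given the other variables has squared $L^2(\mathfrak m)$ norm $\kappa$. Truncating and rescaling it gives a bounded function $\Psi$, with bounded support in $s$, such that
$$\int\Psi Z\,d\mathfrak m=1,\qquad V:=\int\Psi^2d\mathfrak m\le(1+\eta)/\kappa.$$
Set $\psi_\omega(\theta,r)=\Psi(\theta,r)$ in the first case and $\psi_\omega(\theta,r)=\sum_l\Psi(l,(\theta-\hat\tau_l)/\omega,r)$ in the second.

Suppose that $\hat h\perp e$ is deterministic and $\|h-\hat h\|=(1+o(1))d$, where $d\asymp\delta$. Put $\omega^2=\sigma^2+d^2$, $\theta=a^T(e+\hat h)$ and $\psi=\psi_\omega(\theta,r)$. We claim that, for unit vectors $m$ orthogonal to $e$ and $\hat h$,
$$\mathbb E\psi^2=(V+o(1))\omega,\quad\mathbb E[\psi\,a^Tm]=(1+o(1))\,m^Th,\quad\mathbb E(\psi\,a^Tm)^2=O(\omega). \tag{17}$$

Gaussian regression gives $y/g=(1+O(\delta^2))\theta+\omega'Z$, where $Z$ is independent of $\theta$ and $\omega'/\omega\to1$. If $\sigma_\infty=0$, write $\theta=\hat\tau_l+\omega s$. By (10), for bounded $s$ the event $y\ge\tau_l$ becomes $s+Z\ge o(1)$, and the other thresholds recede to infinity. Thus, on bounded ranges of $s$, the law of $(l,s,Z,r)$ divided by $\omega$ converges to $\mathfrak m$ in total variation, also with the weight $1+|Z|$. If $\sigma_\infty>0$, the same holds directly with $s=\theta$.

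This proves the first relation in (17), and shows that $\mathbb E[\psi Z]/\omega'\to1$. The second follows from $\mathbb E[a^Tm\mid\theta,Z,r]=(m^Th)Z/\omega'$. The third holds because $a^Tm$ is independent of $\theta$, and $\psi$ vanishes unless $\theta$ lies in a set of probability $O(\omega)$.

*Step 2: the recursion.* Choose an integer $T\ge1$ with $D^{2^{-T}}\le1+\eta$, and then an integer $B\ge TD^2/\eta$. Form $B$ blocks of $n=\lfloor(1-\eta)M/B\rfloor$ unused rows. Split $\mathbb R^{\mathcal S}\cap e^\perp$ uniformly at random into $B$ orthogonal subspaces of nearly equal dimension, with projections $\Pi_b$. By (10), $\|\Pi_bh\|^2=(D^2/B+o_P(1))\delta^2$. Condition also on these subspaces.

Let $n_k=(B-k-1)n$ and $\omega_k^2=\sigma^2+d_k^2$, where
$$d_T=D\delta,\qquad d_k^2=\frac kBD^2\delta^2+\Big(1-\frac kB\Big)\frac{KV\omega_{k+1}}{n_k}\quad(0\le k<T). \tag{18}$$
By (4), every $d_k\asymp\delta$.

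Let $\mathcal P$ be a set of $k+1$ excluded row blocks, and $\mathcal R$ a set of $k$ excluded subspaces. Define $\hat h(\mathcal P,\mathcal R)=0$ if $k=T$. Otherwise define
$$\hat h(\mathcal P,\mathcal R)=\frac1{n_k}\sum_{b\notin\mathcal R}\sum_{p\notin\mathcal P}\ \sum_{i\in\text{block }p}\psi_{\omega_{k+1}}\Big(a_i^T\big(e+\hat h(\mathcal P\cup\{p\},\mathcal R\cup\{b\})\big),r_i\Big)\Pi_ba_i.$$
By induction, this vector lies in the subspaces outside $\mathcal R$. It depends only on rows outside $\mathcal P$, and only through $r_i$, $a_i^Te$ and $\Pi_ba_i$ with $b\notin\mathcal R$.

We prove by downward induction on $k$ that
$$\|\hat h(\mathcal P,\mathcal R)-h\|=(1+o_P(1))d_k. \tag{19}$$
For $k=T$ this is (10). For $k<T$, fix $b\notin\mathcal R$ and let $m=\Pi_bh/\|\Pi_bh\|$. For each $p$, the inner estimate is independent of block $p$ and orthogonal to $m$, so (17) applies conditionally on it. There are finitely many blocks, and $n\omega_{k+1}\ge cK$. Chebyshev's inequality therefore gives
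$$m^T\hat h(\mathcal P,\mathcal R)=\|\Pi_bh\|+o_P(\delta).$$
It also shows that the squared weights for this $b$ sum to $(1+o_P(1))n_kV\omega_{k+1}$.

The components of the $\Pi_ba_i$ orthogonal to $m$ are jointly independent of all these weights. Given the weights, their contribution is isotropic Gaussian in dimension $(1+o(1))K/B$. Its squared norm is thus $(1+o_P(1))KV\omega_{k+1}/(Bn_k)$. Each excluded subspace contributes $(D^2/B+o_P(1))\delta^2$ to the squared error, and $\mathcal S^c$ contributes $o(\delta^2)$. Summing proves (19).

Put $t_k=\max(1,d_k/\delta)$. By (4), $K\omega_{k+1}/(\kappa M)\le\delta^2t_{k+1}$. Then (18) gives $t_k^2\le(1+C\eta)t_{k+1}$ with an absolute constant $C$. By the choice of $T$, $t_0\le1+C\eta$.

*Step 3: scores.* For row $i$ in block $p$, let $\psi_i=\psi_{\omega_0}(a_i^T(e+\hat h(\{p\},\emptyset)),r_i)$. For $j\notin\mathcal S$, set
$$G_j=\sum_i\psi_ia_{ij}\Big/\Big(\sum_i\psi_i^2\Big)^{1/2},$$
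with $0/0=0$. The weights do not use the entries of column $j$ in these rows. Conditioning on everything else proves (b).

For $j\in\mathcal U\setminus\mathcal S$, apply (17) in each block, with $m$ the $j$th coordinate vector. This gives
$$G_j=(1+o_P(1))x_j/\tilde\beta+O_P(1),\qquad\tilde\beta^2=\frac{V\omega_0}{Bn}\le(1+C\eta)\beta^2.$$
Starting from a smaller $\eta$ proves (c).

The recursion has a bounded number of nodes, each costing $O(MK)$. The random subspaces cost $O(K^3)$, which is $O(MK)$ by (6) and (7). The scores cost $O(MN)$. ∎

## APPENDIX C

*Proof of Lemma 2:* First suppose that $\varrho\to\infty$. Then $y_i=\theta_i+\sigma v_i$, and the sum in the lemma equals $M\sigma^{-2}\mathbb E(\mathbb E[v_1\mid\theta_1,r_1])^2$. If $\sigma_\infty>0$, this is $(\kappa+o(1))M/\sigma$ by continuity. If $\sigma_\infty=0$, the same value follows by substituting $\theta_1=\tau_l+\sigma s$ near each threshold. Dominated convergence applies because, even when $z_1$ is observed, the conditional second moment of the posterior mean is at most $Ce^{-cs^2}$ at distance $\sigma|s|$ from the nearest threshold. Since $\kappa M/\sigma=(1+o(1))\beta^{-2}$, this case is proved.

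Now let $\varrho$ have a finite limit. By (4),
$$\kappa M\delta=K\sqrt{1+\varrho^2}. \tag{20}$$
We remove one row and study its predictive distribution. Weak Gaussian side information is a standard way to obtain overlap concentration [10], and conditional central limit theorems are used for a related purpose in [17]. Constants below may depend on $\Theta$.

Let $\pi$ be the posterior of $h$ given the side information and $(\theta_i,\tilde a_i,r_i)_{i<M}$. Write $\langle\cdot\rangle$ for averages under $\pi$, $m$ and $\Sigma$ for its mean and covariance, and $d^2=\operatorname{tr}\Sigma$. Two independent samples $h,h'$ from $\pi$ have the same joint law as the true $h$ and one sample.

*Step 1: concentration.* For the Gaussian observation $\sqrt\lambda h+Z'$, the posterior covariance satisfies $\frac{d}{d\lambda}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\operatorname{tr}\Sigma^2$ [18]. Since $\mathbb E\operatorname{tr}\Sigma\le\Theta$, we can choose $\lambda\le\sqrt K$ with $\mathbb E\operatorname{tr}\Sigma^2\le\Theta/\sqrt K$. We have
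$$\|h-m\|^2-d^2=\|h\|^2-\langle\|h\|^2\rangle-2m^T(h-m).$$
Also $\operatorname{Var}\|h\|^2\to0$ and $\mathbb E\|m\|^2\le\Theta$. Hence, in probability,
$$\operatorname{tr}\Sigma^2\to0,\qquad\big\langle\,|\|h-m\|^2-d^2|\,\big\rangle\to0. \tag{21}$$

*Step 2: a small-ball bound.* Let $\Delta_i=\min_l|\theta_i-\tau_l|/\delta$, whose density is at most $C\delta$. Define a distribution $q_i$ on the levels by giving mass $L^{-1}(1+\Delta_i)^{-2}$ to each level other than $q(\theta_i)$, and the remaining mass to $q(\theta_i)$. The event $z_i\ne q(\theta_i)$ requires $\Delta_i\le|\tilde a_i^Th+\varrho v_i|$. Integrating over $\Delta_i$ gives
$$\mathbb E[q_i(z_i)^{-1/4}\mid h]\le1+C\delta(1+\|h\|)^{3/2}.$$
Put $\bar q(z)=\prod_{i<M}q_i(z_i)$. By (20) and the Gaussian law of $h$,
$$\mathbb E\,\bar q(z)^{-1/4}\le\mathbb E\exp\big(CK(1+\|h\|)^{3/2}\big)\le e^{C'K}.$$

Given the side information, $h$ is Gaussian with precision $\lambda_*I$, where $\lambda_*=n/\Theta+\lambda\le Cn$. Every ball of radius $t$ then has probability at most $(Ct)^n$. The sample $h'$ is generated from the levels, the rows and the side information, without further use of $h$. Sum over the level patterns $z$, bound the conditional probability of each by one, and use $\sum_z\bar q(z)=1$. This gives
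$$\mathbb E\big[\bar q(z)\mathbf 1\{\|h-h'\|\le t\}\big]\le(Ct)^n.$$
Hölder's inequality now yields $\Pr(\|h-h'\|\le t)\le(Ct)^{n/5}$. Integrating, and then using Jensen's inequality, we obtain
$$\mathbb E\|h-h'\|^{-7}\le C,\qquad\mathbb E\,d^{-7}\le C. \tag{22}$$

*Step 3: the predictive distribution.* Fix $\pi$ and $\tilde a_M$. Let $X=\tilde a_M^Th$ with $h\sim\pi$, let $\mu=\tilde a_M^Tm$, and let $F$ be the distribution function of $X+\varrho v$. These objects are independent of $\theta=\theta_M$. Averaging over $\tilde a_M$ gives
$$\mathbb E_{\tilde a_M}\big|\langle e^{\mathrm it(X-\mu)}\rangle-e^{-t^2d^2/2}\big|^2=\langle e^{-t^2\|h-h'\|^2/2}\rangle-2e^{-t^2d^2/2}\langle e^{-t^2\|h-m\|^2/2}\rangle+e^{-t^2d^2}.$$
This tends to zero in probability by (21), since $\langle((h-m)^T(h'-m))^2\rangle=\operatorname{tr}\Sigma^2$. So the law of $X$ approaches $\mathcal N(\mu,d^2)$ weakly, in probability. The variables $\mu$, $d$ and $1/d$ are tight.

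Let $R=\sup(F'+|F''|+|F'''|)$. Fourier inversion, the Cauchy–Schwarz inequality and (22) give
$$\mathbb ER^2\le C\int(1+t^2)^3\,\mathbb Ee^{-t^2\|h-h'\|^2/2}dt\le C.$$
Put $\Gamma(u)=\sup_{[u-1,u+1]}(F'+|F''|)$ and $P(u)=F(u+1)-F(u-1)\le2R$. Taylor's formula, with a step proportional to $(P(u)/R)^{1/3}$, gives $\Gamma(u)\le CP(u)^{1/3}R^{2/3}$. Also $\mathbb EP(u)\le Ce^{-|u|}$, because $\mathbb Ee^{|X+\varrho v|}\le C$. By Hölder's inequality,
$$\mathbb E\,\Gamma(u)^2\le Ce^{-|u|/3}. \tag{23}$$

*Step 4: two exact identities.* Put $u_l=(\tau_l-\theta)/\delta$, and let $r$ now denote the last output. Its likelihood is
$$w_r(X)=\sum_lW_l(r)\Pr\nolimits_v(u_l\le X+\varrho v<u_{l+1}).$$
Define $p(r)=\langle w_r\rangle$, $\hat X_r=\langle Xw_r\rangle/p(r)$, and
$$\dot p(r)=\langle w_r'\rangle=\sum_{l=1}^{L-1}F'(u_l)(W_l-W_{l-1})(r),\qquad\mathcal J=\int\frac{\dot p^2}p\,d\nu.$$
The law of the earlier outputs does not involve $\theta_M$. By symmetry of the rows, the sum in Lemma 2 therefore equals $M\delta^{-2}\mathbb E\mathcal J$.

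Let $d_r^2$ be the trace of the posterior covariance after the last row is added. This row multiplies $\pi$ by a factor at most $H=\max_lW_l(r)/p(r)$, and $\mathbb EH\le L$. Thus
$$|d_r^2-d^2|\le H\big(\|\Sigma\|_{op}+\langle\,|\|h-m\|^2-d^2|\,\rangle\big), \tag{24}$$
which tends to zero in probability by (21).

The full posterior is proportional to a Gaussian density of precision $\lambda_*I$ times the row likelihoods $w_i(\tilde a_i^Th)$. Integrate its gradient by parts against $h$ minus the posterior mean. With covariances taken under this posterior, we get
$$n=\lambda_*d_r^2-\sum_{i=1}^M\operatorname{Cov}\big(\tilde a_i^Th,\ (w_i'/w_i)(\tilde a_i^Th)\big).$$
Let $\chi(t)=(1-1/\Theta-t)_+$. Multiply by $\chi(d_r)$, take expectations, and use symmetry of the rows:
$$\mathbb E[\chi(d_r)(n-\lambda_*d_r^2)]=M\,\mathbb E\mathcal T,\qquad\mathcal T=\int\chi(d_r)\big(\hat X_r\dot p(r)-\langle Xw_r'\rangle\big)d\nu(r). \tag{25}$$

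*Step 5: uniform integrability.* For large $N$ the points $u_l$ are more than one apart. Each of the two cells adjacent to $u_l$ then has $F$-probability at least $F'(u_l)^2/(2\Gamma(u_l))$. Channel noise cannot increase Fisher information, so
$$\mathcal J\le\sum_{l=0}^{L-1}\frac{(F'(u_{l+1})-F'(u_l))^2}{F(u_{l+1})-F(u_l)}\le4\sum_{l=1}^{L-1}\Gamma(u_l).$$
Differentiating the Gaussian kernel gives
$$\langle Xw_r'\rangle=\sum_{l=1}^{L-1}\big(u_lF'(u_l)+\varrho^2F''(u_l)\big)(W_l-W_{l-1})(r). \tag{26}$$
Hence $|\mathcal T|\le(\langle X^2\rangle\mathcal J)^{1/2}+C\sum_l(1+|u_l|)\Gamma(u_l)$. By (23) and $\mathbb EX^4\le C$,
$$\mathbb E[\mathcal J^2+\mathcal T^2\mid\theta]\le C\sum_{l=1}^{L-1}e^{-c|u_l|}. \tag{27}$$

*Step 6: the limit near a threshold.* Fix $l$ and $u$, and set $\theta=\tau_l-\delta u$. Let $\omega^2=d^2+\varrho^2$ and $J(u)=\omega^{-2}\mathcal I((\mu-u)/\omega)$. We claim that, in probability,
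$$\mathcal J-J(u)\to0,\qquad\mathcal T-\chi(d)d^2J(u)\to0. \tag{28}$$
By tightness and Skorokhod representation along subsequences, it suffices to treat realizations with the following properties:

- $\mu$ and $d$ converge, with $\lim d>0$, and the law of $X$ converges to the corresponding Gaussian.
- $R$ and $\langle X^2\rangle$ are bounded, and (21) holds.
- $(1+|u_k|)\Gamma(u_k)\to0$ for $k\ne l$, as (23) permits.

The bound on $R$ makes $F$, $F'$ and $F''$ converge locally uniformly. Thus $p$, $\dot p$ and (26) converge to their values for a Gaussian $X$ and a single threshold. So does $\langle Xw_r\rangle$, since the limit law has no atoms and the second moments are bounded. By (24), $d_r-d\to0$ whenever the limit of $p(r)$ is positive.

These limits pass through the integrals over $r$. If $\sigma_w>0$, the integrands are bounded by the integrable function $C(\max_kW_k)^2/\min_kW_k$. If $\sigma_w=0$, the bounds of Step 5 show that outputs other than $l-1$ and $l$ contribute $o(1)$.

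In the Gaussian limit, $\mathcal J=J(u)$, and integration by parts gives $\hat X_r=\mu+d^2\dot p/p$. Both $\dot p$ and (26) integrate to zero over $r$. This proves (28).

*Step 7: conclusion.* Integrate (28) over $\theta\sim\mathcal N(0,s_\theta^2)$. On bounded ranges of $u$, (22) and (27) give convergence of expectations. The remaining tails of $\mathcal J$ and $\mathcal T$ are uniformly small by (27). Those of $J$ are uniformly small because $\int J(u)du=\omega^{-1}\int\mathcal I$, the pair $(\mu,\omega)$ is tight, and $1/\omega$ is uniformly integrable. By (3),
$$\mathbb E\mathcal J=\kappa\delta\big(\mathbb E\,\omega^{-1}+o(1)\big),\qquad\mathbb E\mathcal T=\kappa\delta\big(\mathbb E[\chi(d)d^2/\omega]+o(1)\big).$$
Substitute into (25), divide by $K$, and use (20) and (24):
$$\mathbb E\Big[\chi(d)\Big(1-\frac{d^2}\Theta-\frac{d^2\sqrt{1+\varrho^2}}{\omega}\Big)\Big]\to0.$$
We have $\sqrt{1+\varrho^2}/\omega\le\max(1,1/d)$. Where $\chi(d)>0$, the inner parenthesis is therefore at least $\chi(d)$. It follows that $\mathbb E\chi(d)^2\to0$, that is, $d\ge1-1/\Theta-o_P(1)$. Using (20) and (22) once more,
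$$M\delta^{-2}\mathbb E\mathcal J\le\beta^{-2}\big(\mathbb E\max(1,1/d)+o(1)\big)\le\beta^{-2}\Big(\frac\Theta{\Theta-1}+o(1)\Big).$$
Taking $\Theta=1+1/\eta$ completes the proof. ∎
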